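# One-Step Superlinear Convergence of Randomly Perturbed Variable Metric Methods for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable metric methods that keep only a reduced second derivative matrix, and calculate first derivatives once per iteration, are known to converge superlinearly in two steps if some updates are skipped. We study them when Powell's damped BFGS formula is applied on every iteration. An example in two variables shows that convergence can then be arbitrarily slow. Our main result is that this behaviour, and also the gap between two-step and one-step convergence, disappear if the tangential part of each search direction $d$ is lengthened by a random amount of order $\|d\|^{1+a}$, for any fixed $0<a<1$. We bound the tangential step, and use an exact penalty line search that has a summable tolerance. Then, with probability one and for any positive definite initial matrix, a run that converges to a regular solution does so Q-superlinearly in one step, with bounded matrices. Global convergence is proved when the reduced objective function is strongly convex, under standard conditions on the level set. The same perturbation makes Powell's full matrix method, with unit steps, locally Q-superlinearly convergent with probability close to one, even if the Hessian of the Lagrangian function is indefinite.

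## 1. Introduction

We consider algorithms that seek the least value of $F(x)$, $x\in\mathbb R^n$, subject to the equations

$$c(x)=0, \tag{1.1}$$

where $c$ has $m<n$ components. All the functions have locally Lipschitz second derivatives, but only values and first derivatives are calculated. We let $N(x)$ be the $n\times m$ matrix of constraint gradients, and we let $L(x,\lambda)=F(x)-\lambda^Tc(x)$. A Kuhn-Tucker point $x^*$, with multipliers $\lambda^*$, is called a *regular solution* if $N(x^*)$ has rank $m$ and $G^*=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on the null space of $N(x^*)^T$.

Powell [15] counts the second derivative information that such calculations require. If the matrix of a variable metric method is chosen independently of the search direction, then Q-superlinear convergence needs $\frac12[n(n+1)-m(m+1)]$ conditions on its elements, but only $\frac12(n-m)(n-m+1)$ conditions give a two-step superlinear rate. His theorems assume convergence and unit steps, and the second one assumes bounded matrices too. He also proposes that variable metric and reduced gradient algorithms be combined.

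The natural combination is the following *reduced method* (see Murray and Wright [11] and Nocedal and Overton [12]). Let $Z(x)$ and $Y(x)$ be $n\times(n-m)$ and $n\times m$ matrices of full rank that satisfy $N^TZ=0$ and $N^TY=I$, and that have Lipschitz first derivatives in the region of interest. In the *reduced gradient basis* their first $(n-m)$ rows are $I$ and $0$ respectively. Let $g=Z^T\nabla F$, let a subscript $k$ denote a value at $x_k$, and let $B_k$ be a positive definite matrix of order $(n-m)$. An iteration sets

$$h_k=-B_k^{-1}g_k,\qquad d_k=Z_kh_k-Y_kc_k,\qquad x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

Then $B_{k+1}$ is obtained from $s_k=\alpha_kh_k$ and $y_k=g_{k+1}-g_k$ by Powell's [13] damped BFGS formula

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{\bar y\bar y^T}{s^T\bar y},\qquad \bar y=\theta y+(1-\theta)Bs. \tag{1.3}$$

Here $\theta$ is the greatest number in $(0,1]$ such that $s^T\bar y\ge\frac15s^TBs$. The update is *damped* if $\theta<1$.

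The method has two well-known difficulties, both due to the effect on $g$ of the normal step $-Y_kc_k$. The first is that Byrd [4] and Yuan [23] give examples in which the rate is only two-step superlinear, although the reduced second derivatives are exact. One-step results have been obtained by evaluating the constraints twice per iteration (Byrd [5], Gilbert [9]), or by estimating cross derivatives (Biegler, Nocedal and Schmid [1], Wagner and Todd [20]).

The second difficulty is that $y_k$ is misleading when $\|h_k\|$ is small compared with $\|c_k\|$. Coleman and Conn [8] therefore calculate an extra gradient, while Nocedal and Overton [12] skip the update in this case. Byrd and Nocedal [7] extend the analysis of these two remedies to line searches and arbitrary initial matrices, and Xie and Byrd [22] weaken the rule for skipping.

The theory for $n\times n$ matrices is also incomplete when $G^*$ is indefinite. Powell [14] proves R-superlinear convergence for the formula (1.3), under assumptions on the calculated points and matrices. The published Q-superlinear theorems that we know require a positive definite $G^*$ [3] or a different update [19] (see the survey [2]).

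We remove both difficulties by a small change to the length of the tangential step. Let $\omega>0$, $\Delta>0$ and $a\in(0,1)$ be constants, and let $\xi_1,\xi_2,\dots$ be independent random numbers, uniformly distributed on $[0,1]$. Let $z_k=h_k/\|h_k\|$, or any unit vector if $h_k=0$. We replace $d_k$ and $s_k$ by the vectors

$$d_k=\rho_kZ_kz_k-Y_kc_k,\qquad s_k=\alpha_k\rho_kz_k, \tag{1.4}$$

where

$$\rho_k=\min[\|h_k\|,\Delta]+\omega\xi_k\ell_k^{1+a},\qquad \ell_k=\min[\|h_k\|,\Delta]+\|c_k\|. \tag{1.5}$$

The bound $\Delta$ is eventually inactive. Because $a$ may be close to one, the random term need be only slightly larger than the second order terms that the method neglects anyway.

The line search depends on the function $W(x)=F(x)+\mu\|c(x)\|_1$ and on the number $r_k=\mu\|c_k\|_1-d_k^T\nabla F(x_k)$. We let $\alpha_k$ be the first member of the sequence $1,\frac12,\frac14,\dots$ that satisfies

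$$W(x_k+\alpha d_k)\le W(x_k)-\sigma\alpha r_k+\chi k^{-2}, \tag{1.6}$$

where $0<\sigma<1$ and $0\le\chi\le\infty$. The value $\chi=0$ gives the usual search, and $\chi=\infty$ gives unit steps. A positive $\chi$ is a summable tolerance of the kind used by Li and Fukushima [10], and it serves to avoid the Maratos effect. The calculation stops if $\ell_k=0$, and we consider only infinite runs.

Section 2 gives a lemma on the formula (1.3) that allows large errors in $y$. It is used in Section 3 to prove that, with probability one, convergence to a regular solution is one-step Q-superlinear, provided that $\chi>0$ and $\mu>\|\lambda^*\|_\infty$. No update is skipped, no extra derivatives are calculated, and nothing is assumed about the matrices except that $B_1$ is positive definite. Thus the smaller of Powell's two counts is sufficient for the faster rate. Global and local convergence results follow.

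Section 4 treats full matrices. Section 5 shows that, if every $\xi_k$ is zero, then the reduced method has no guaranteed rate of convergence at all. Some remaining questions are noted in Section 6.

Our use of small random perturbations to exclude exceptional behaviour is in the spirit of Spielman and Teng [17]. Steps are lengthened for a related purpose, namely to protect BFGS updates from noise, by Xie, Byrd and Nocedal [21].

## 2. The Damped BFGS Formula

A misleading update can multiply the trace of $B$ by a large factor. Therefore, instead of the function $\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [6], we employ the measure

$$\Psi(B)=\ln\det(I+B)-\tfrac12\ln\det B, \tag{2.1}$$

which, apart from a constant, is the S-divergence between $B$ and $I$ (see Sra [18]). It is the sum of $\ln(b^{1/2}+b^{-1/2})$ over the eigenvalues $b$ of $B$. Hence it is positive, and both $\|B\|$ and $\|B^{-1}\|$ are at most $e^{2\Psi(B)}$.

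We measure gradients in the norm $[w]_B=\{w^T(I+B)^{-1}w\}^{1/2}$. The idea of relating changes in a matrix-dependent gradient norm to changes in a determinant is taken from Rodomanov and Nesterov [16]. Throughout the paper $M$ denotes a positive constant that may vary from line to line. In this section it is an absolute constant.

**Lemma 1.** Let $B$ be positive definite, let $s\ne0$, let $q=s^TBs/\|s\|^2$, and let

$$\|y-s\|\le\eta\|s\|+\epsilon\,(s^TBs)^{1/2},\qquad 0\le\eta\le\tfrac14,\quad\epsilon\ge0. \tag{2.2}$$

There are absolute positive constants $K$ and $\Lambda_0$ such that the number

$$\Lambda=\Psi(B)-\Psi(B_+)+K\{\eta+\ln(1+\epsilon)\} \tag{2.3}$$

has the following properties.

(i) $\Lambda\ge\eta+\ln(1+\epsilon)$.

(ii) $1/q\le Me^{2\Lambda}$ and $[Bs]_{B_+}^2\le Me^{3\Lambda}[Bs]_B^2$.

(iii) If $\Lambda\le\Lambda_0$, then $\theta=1$, and

$$\left.\begin{array}{ll}|q-1|\le M\Lambda^{1/2}, & \|y-s\|\le M\Lambda\|s\|,\\ {[Bs-y]_{B_+}}\le M\Lambda^{1/2}\|s\|,\quad & [Bs]_{B_+}\le(1+M\Lambda^{1/2})[Bs]_B\end{array}\right\}. \tag{2.4}$$

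*Proof.* We scale $s$ and $y$ so that $\|s\|=1$. The matrix $\hat B=B-Bss^TB/q$ is positive semi-definite and satisfies $\hat Bs=0$. We let $A=I+\hat B$ and $|w|^2=w^TA^{-1}w$, so that $[w]_{B_+}\le|w|\le\|w\|$.

Let $w=ts+w_\perp$, where $t>0$ and $s^Tw_\perp=0$. The determinant of $A+ww^T/t$ is $(1+|w|^2/t)\det A$, and that of $\hat B+ww^T/t$ is $t$ times the determinant of $\hat B$ on the orthogonal complement of $s$. Therefore

$$\Psi(B)-\Psi(B_+)=\ln(f/f_+),\qquad f=\phi(Bs),\quad f_+=\phi(\bar y), \tag{2.5}$$

where

$$\phi(w)=t^{-1/2}(1+|w|^2/t)=t^{-1/2}+t^{1/2}+t^{-3/2}|w_\perp|^2\ge2. \tag{2.6}$$

The values of $t$ for $Bs$ and $\bar y$ are $q$ and $\bar q=\max[s^Ty,q/5]$.

If $\epsilon q^{1/2}\le\frac14$ then $\bar q\ge\frac12$, and otherwise $\bar q\ge1/(80\epsilon^2)$. Since $q\le5\bar q$, it follows that

$$\|y\|^2/\bar q\le M(1+\epsilon)^2. \tag{2.7}$$

The bound $|\bar y|^2\le2\|y\|^2+2|Bs|^2$ now gives

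$$f_+\le M(1+\epsilon)^2f. \tag{2.8}$$

Next suppose that $\eta$ and $\epsilon$ are at most $10^{-3}$. If $\theta=1$, then $q\le5s^Ty$ implies $q\le6$, so

$$\|y-s\|\le\eta+3\epsilon,\qquad f_+\le2+M(\eta+\epsilon)^2. \tag{2.9}$$

If $\theta<1$, then $q>5s^Ty$ implies $q\ge4.9$ and $s^Ty\ge-0.01q$. Hence $1-\theta=(q/5-s^Ty)/(q-s^Ty)\le0.21$, which gives

$$|\bar y_\perp|^2\le4\|y-s\|^2+0.06\,|(Bs)_\perp|^2.$$

Because $\bar q=q/5$, we have $\bar q^{-1/2}+\bar q^{1/2}\le0.76(q^{-1/2}+q^{1/2})$ and $\bar q^{-3/2}\le11.2q^{-3/2}$. Thus

$$f_+\le0.76f+10^{-3}\le0.8f. \tag{2.10}$$

Statement (i) follows from (2.8), (2.9) and (2.10) when $K$ is sufficiently large. We note also that $f/f_+\le e^\Lambda$.

If $\epsilon q^{1/2}>\frac14$, then $q^{-1/2}<4\epsilon\le4e^\Lambda$. If instead $\epsilon q^{1/2}\le\frac14$ and $q\le1$, then $\theta=1$ and $f_+\le M$, so $q^{-1/2}\le f\le Me^\Lambda$. This proves the first part of (ii).

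For the second part, let $D$ be the Gram determinant of $Bs$ and $\bar y$ in the inner product of $|\cdot|$. The Sherman-Morrison formula gives the identity

$$\frac{[Bs]_{B_+}^2}{[Bs]_B^2}=\Big(1+\frac{D}{\bar q\,|Bs|^2}\Big)\frac{f\,q^{1/2}}{f_+\bar q^{1/2}}. \tag{2.11}$$

A Gram determinant is unchanged when a multiple of one vector is added to the other, so

$$D\le|Bs|^2\min[\,|y|^2,\ |y-Bs|^2\,]. \tag{2.12}$$

Hence (2.7) completes the proof of (ii).

Finally, if $\Lambda$ is small, then so are $\eta$ and $\epsilon$, and (2.10) is impossible. Therefore $\theta=1$, and (2.9) implies $f\le e^\Lambda f_+\le2+M\Lambda$. It follows from (2.6) that $|Bs-s|\le M\Lambda^{1/2}$. This bound and (2.9) give the first three conditions of (2.4), and the last one is a consequence of (2.11) and (2.12). □

## 3. Convergence of the Reduced Method

Let $R(x)$ and $S(x)$ be the symmetric and skew parts of $g'(x)Z(x)$. Because $g=Z^T\nabla_xL(\cdot,\lambda)$ for every $\lambda$, we have $R=Z^TG^*Z$ and $S=0$ at a Kuhn-Tucker point. For the reduced gradient basis $S$ is zero everywhere, since $g'Z$ is the Hessian of $F$ with respect to the first $(n-m)$ variables when $c$ is held constant.

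Let $\Omega$ be a compact set, in a neighbourhood of which $Y$ and $Z$ are defined, such that

$$R(x)\text{ is positive definite and }\mu>\|Y(x)^T\nabla F(x)\|_\infty,\qquad x\in\Omega. \tag{3.1}$$

Any small ball around a regular solution is suitable if $\mu>\|\lambda^*\|_\infty$. Given a small $\delta>0$, we call the $k$-th iteration *admissible* if $x_k$ and $x_{k+1}$ are in $\Omega$, and if

$$\eta_k=\|x_{k+1}-x_k\|+\|S(x_k)\|\le\delta. \tag{3.2}$$

The analysis depends on the quantities

$$\left.\begin{array}{ll}\gamma_k=(g_k^TB_k^{-1}g_k)^{1/2}, & \Gamma_k=\{g_k^T(R_k+B_k)^{-1}g_k\}^{1/2},\\ \epsilon_k=\|c_k\|/\gamma_k, & \Psi_k=\Psi(R_k^{-1/2}B_kR_k^{-1/2}),\\ U_k=\min[1,\ |z_k^Tg_{k+1}|/(\alpha_k\ell_k^{1+a})]\quad&\end{array}\right\}. \tag{3.3}$$

Here $\epsilon_k$ measures the damage that the normal step can do to the update, and $U_k$ is small only when the step is almost an exact line search. Constants may now depend on the problem, on $\Omega$, and on $\mu,\sigma,\Delta,\omega,a$. They do not depend on $k$, $B_k$ or $\delta$, provided that $\delta$ is sufficiently small.

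We study one admissible iteration that has $g_k\ne0$, and we drop the subscript $k$. By replacing $Z$ by $ZR_k^{-1/2}$ we may assume that $R_k=I$. This changes $\Delta$, $\omega$, $\ell$ and $U$ only by bounded factors that do not depend on $\xi_k$.

Let $v=-z^Tg$ and $q=z^TBz$. Then

$$q=v/\|h\|,\qquad\gamma=\|h\|q^{1/2},\qquad\ell\le\|h\|(1+\epsilon q^{1/2}), \tag{3.4}$$

the last relation being an equation when $\|h\|\le\Delta$. Since $\ell$ is bounded, we have $\ell/M\le\|d\|\le M\ell$. Hence Taylor expansion gives

$$\alpha\ell\le M\eta,\qquad\|y-s\|\le M(\eta\|s\|+\alpha\|c\|),\qquad\|y\|\le M\alpha\ell. \tag{3.5}$$

Condition (3.1) implies $r\ge\rho v+\|c\|/M$. Further, for $0<\alpha'\le\min[1,2\alpha]$, we have

$$W(x+\alpha'd)\le W(x)-\alpha'r+M\alpha'^2\ell^2. \tag{3.6}$$

If $\alpha<1$, then the trial step $2\alpha$ has failed the test (1.6), so $\rho v+\|c\|\le M\alpha\ell^2$. In particular $\|c\|\le M\delta\ell\le\frac12\ell$, which shows that $\rho$ and $\|h\|$ are at least $\frac12\ell$. Therefore

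$$\alpha<1\quad\Longrightarrow\quad v\le M\alpha\ell,\quad q\le M\alpha,\quad\|y-s\|\le M\eta\|s\|. \tag{3.7}$$

If $\alpha=1$, then $\ell\le M\delta<\Delta$, so $\rho\ge\|h\|$ and $\|c\|\le\epsilon(s^TBs)^{1/2}$. In both cases we have

$$\|c_{k+1}\|\le M\alpha\ell^2, \tag{3.8}$$

and Lemma 1 applies, with constant multiples $M\eta_k$ and $M\epsilon_k$ ($M\ge1$) in place of $\eta$ and $\epsilon$. We let $\Lambda_k$ be the number (2.3), so $\Lambda_k\ge\eta_k+\ln(1+\epsilon_k)$.

**Lemma 2.** There is a constant $\kappa>0$ such that every admissible iteration with $g_k\neq0$ satisfies

$$\Psi_{k+1}+\Lambda_k\le\Psi_k+M(\eta_k+\epsilon_k^{1/4}), \tag{3.10}$$

$$\ln(\Gamma_{k+1}/\Gamma_k)\le-\kappa+M\Lambda_k,\qquad 1/\alpha_k\le Me^{2\Lambda_k}. \tag{3.11}$$

*Proof.* Replacing $R_{k+1}$ by $R_k=I$ changes $\Psi_{k+1}$ and $\ln\Gamma_{k+1}$ by at most $M\eta_k$, so we may make this replacement. Then (3.10) follows from (2.3) and from $\ln(1+t)\le4t^{1/4}$. The bound on $1/\alpha_k$ follows from (3.7) and Lemma 1(ii).

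The Cauchy-Schwarz inequality gives

$$\Gamma_k\ge v(1+q)^{-1/2}=\|h\|\,q\,(1+q)^{-1/2}. \tag{3.12}$$

Hence (3.4) and (3.5) imply $\|y\|\le M(1+\epsilon)(1+1/q)\Gamma_k$. Because $g$ is a multiple of $Bs$, we deduce from Lemma 1(ii) that

$$\Gamma_{k+1}\le[g]_{B_+}+\|y\|\le Me^{3\Lambda_k}\Gamma_k. \tag{3.13}$$

Now let $\Lambda_k$ be small, so that $q$ is close to one and $\epsilon$ is small. By (3.7), $\alpha$ is at least a constant $\alpha_0\in(0,\frac12]$. Thus $\ell\le M\delta$, the bound $\Delta$ is inactive, and $\|c\|\le\|h\|$. It follows that $\beta=\alpha\rho/\|h\|$ is in $[\alpha_0,\,1+M\delta^a]$, so $|1-\beta|\le1-\alpha_0$.

Since $Bs=-\beta g$, we have $g_{k+1}=(1-\beta)g+(y-Bs)$. Therefore (2.4) and (3.12) give

$$\Gamma_{k+1}\le(1-\alpha_0+M\Lambda_k^{1/2})\,\Gamma_k.$$

We use this bound when $\Lambda_k$ is below a suitable constant, and we use (3.13) otherwise. Thus (3.11) is obtained. □

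The next lemma is the only place where the distribution of $\xi_k$ is used. It is important that its constants are independent of $B_k$. We let $\mathcal F_k$ be the $\sigma$-field of the calculation before $\xi_k$ is drawn.

**Lemma 3.** Every admissible iteration with $g_k\ne0$ satisfies

$$\epsilon_{k+1}\le M\ell_k^{1-a}U_k^{-1}\times\begin{cases}1+\epsilon_k,&\alpha_k=1,\\1,&\alpha_k<1.\end{cases} \tag{3.14}$$

Further, when $g_k\ne0$, we have

$$\Pr(\text{iteration }k\text{ is admissible and }U_k\le t\mid\mathcal F_k)\le Mt,\qquad t>0. \tag{3.15}$$

Whether or not $g_k$ is zero, the probability that the iteration is admissible and gives $g_{k+1}=0$ is zero.

*Proof.* Let $u=z^Tg_{k+1}=z^Ty-v$, and let $\bar q=z^TB_+z=\max[z^Ty/\|s\|,\ q/5]$. The Cauchy-Schwarz inequality gives $\gamma_{k+1}\ge|u|/\bar q^{1/2}$. Hence (3.8) implies

$$\epsilon_{k+1}\le M\alpha\ell^2\bar q^{1/2}/|u|. \tag{3.16}$$

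If $\alpha<1$, then $\bar q\le M$ by (3.7), and (3.14) follows.

If $\alpha=1$, we let $M_1\ge1$ be a constant such that $\|y\|\le M_1\ell$, and we note that $\bar q\le(M_1\ell+v)/\|h\|$. There are two cases.

When $v\le2M_1\ell$, expression (3.4) gives $q\le2M_1(1+\epsilon q^{1/2})$. Hence $q^{1/2}\le M(1+\epsilon)$ and $\bar q\le M(1+\epsilon)^2$, so (3.16) implies (3.14).

When $v>2M_1\ell$, we have $|u|\ge v/2$, $\bar q\le2q$ and $q\ge1$. Since $v/q^{1/2}=\gamma$, inequality (3.16) gives

$$\epsilon_{k+1}\le M\ell^2/\gamma=M\ell(q^{-1/2}+\epsilon)\le M\ell(1+\epsilon),$$

which also implies (3.14).

For the remaining statements we fix a trial value of $\alpha$, and we regard $d$ as a function of $\xi$. The values of $\xi$ for which $\|\alpha d\|+\|S(x)\|\le\delta$ form an interval. On this interval $g'(x+\alpha d)Z(x)=I+O(\delta)$, so the derivative of $z^Tg(x+\alpha d)$ with respect to $\xi$ is at least $\frac12\alpha\omega\ell^{1+a}$. Therefore this function has at most one zero there, which proves the last statement. Moreover, the probability that $\xi$ is in the interval and the modulus of the function is at most $t\alpha\ell^{1+a}$ does not exceed $Mt$.

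It remains to show that only a bounded number of trial values contribute to (3.15). We may assume that $t<1$ is so small that $t\ell^a\le\frac18$. If $\alpha<1$ and $U_k\le t$, then $|u|\le\frac18\alpha\ell$, while (3.7) gives $z^Ty\ge\frac34\|s\|\ge\frac38\alpha\ell$. Thus $\frac14\alpha\ell\le v\le M\alpha\ell$. Because $v$ and $\ell$ do not depend on $\xi_k$, these bounds admit only a bounded number of powers of two. □

We can now prove the main result.

**Theorem 1.** Let $\Omega$ satisfy condition (3.1). There is a number $\delta>0$, independent of $x_1$, $B_1$ and $\chi$, such that the following statement holds with probability one. If all sufficiently late iterations of the method (1.3)–(1.6) are admissible, then:

(a) the points $x_k$ converge, at least R-linearly, to a regular solution $x^*$;

(b) the matrices $B_k$ and $B_k^{-1}$ are bounded, and only finitely many updates are damped;

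(c) $\|x_k+d_k-x^*\|/\|x_k-x^*\|\to0$;

(d) if $\chi>0$, then $\alpha_k=1$ for all large $k$, so the convergence is one-step Q-superlinear.

If every $\xi_k$ is set to zero, then the same conclusions hold for each run whose late iterations are admissible and satisfy $|z_k^Tg_{k+1}|\ge\alpha_k\ell_k^{1+a}$.

*Proof.* It is sufficient to fix $k_0\ge2$, and to consider the event that all iterations from number $k_0-1$ onwards are admissible. By Lemma 3 we may assume that $g_k\ne0$ for $k\ge k_0$ on this event. All sums below begin at $k_0$.

First we show that the errors $\epsilon_k$ are small on average. Let $X_k=\epsilon_k^{1/4}$ if iterations $k_0-1,\dots,k-1$ are admissible, let $X_k=0$ otherwise, and let $b=(1-a)/4$. Because $\ell_k\le M\delta$ when $\alpha_k=1$, inequality (3.14) gives

$$X_{k+1}\le MU_k^{-1/4}(\ell_k^b+\delta^bX_k) \tag{3.17}$$

whenever $X_{k+1}\ne0$. By (3.15), the conditional expectation of $U_k^{-1/2}$, restricted to admissible iterations, is bounded. Hence, for small $\delta$,

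$$E(X_{k+1}\mid\mathcal F_k)\le M\ell_k^b+\tfrac12X_k,\qquad E(X_{k+1}^2\mid\mathcal F_k)\le M+\tfrac12X_k^2. \tag{3.18}$$

The second inequality shows that the second moments of the $X_k$, given $\mathcal F_{k_0}$, are bounded. Therefore the strong law of large numbers applies to the martingale differences $X_{k+1}-E(X_{k+1}\mid\mathcal F_k)$. The first inequality then implies, with probability one,

$$\sum_{j\le k}X_j\le M\sum_{j<k}\ell_j^b+o(k). \tag{3.19}$$

If $\alpha_j\ge\delta^{1/2}$, then $\ell_j\le M\delta^{1/2}$. Otherwise (3.11) gives $\Lambda_j\ge\frac14\ln(1/\delta)-M$, while $\ell_j\le M$. In both cases $\ell_j^b$ is at most $(1+\Lambda_j)$ times a number that tends to zero with $\delta$. By summing (3.10) and using (3.19), we deduce that

$$\Psi_k+\sum_{j<k}\Lambda_j\le\vartheta k \tag{3.20}$$

for all large $k$, where $\vartheta$ can be made as small as we please by the choice of $\delta$.

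It follows from (3.11) that $\ln\Gamma_k\le-\kappa k+M\vartheta k+O(1)$. Now $\|B_k\|$ and $\|B_k^{-1}\|$ are at most $Me^{2\Psi_k}$, and $\|c_k\|\le e^{\Lambda_k}\gamma_k$. Hence each of $\|g_k\|$, $\|h_k\|$ and $\|c_k\|$ is at most $M\Gamma_k\exp\{M(\Psi_k+\Lambda_k)\}$.

We choose $\delta$ so that $\vartheta$ is small compared with $\kappa$. Then $\ell_k$ and $\|g_k\|$ are $O(e^{-\kappa k/2})$, so $x_k$ converges R-linearly to a point $x^*\in\Omega$ where $g$ and $c$ vanish. By (3.1) it is a regular solution, which proves (a). Since $S(x^*)=0$, the numbers $\eta_k$ also tend to zero R-linearly.

Inequality (3.15) and the Borel-Cantelli lemma show that, with probability one, $U_k\ge k^{-2}$ for all large $k$. Then (3.14) gives $\epsilon_{k+1}\le Mk^2\ell_k^{1-a}(1+\epsilon_k)$, so $\epsilon_k$ tends to zero R-linearly. By summing (3.10) again, we find that $\Psi_k$ is bounded and that $\sum\Lambda_k$ is finite. Thus Lemma 1(iii) yields (b), and also the limit

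$$\|(B_k-R_k)z_k\|\to0. \tag{3.21}$$

Moreover $\|c_k\|=o(\|h_k\|)$ and $\rho_k/\|h_k\|\to1$. It follows that

$$g(x_k+d_k)=(\rho_kR_k-\|h_k\|B_k)z_k+o(\ell_k)=o(\ell_k),\qquad c(x_k+d_k)=O(\ell_k^2).$$

The Jacobian matrix of $(g,c)$ is nonsingular at $x^*$, and (b) implies $\ell_k=O(\|x_k-x^*\|)$. Therefore (c) holds.

Inequality (3.6) holds with $\alpha'=1$ for large $k$, and $\ell_k^2=o(k^{-2})$. Hence the unit step passes the test (1.6) eventually if $\chi>0$, which is (d).

Under the conditions of the last sentence of the theorem we have $U_k=1$ for large $k$. Then (3.19) follows directly from (3.17), and the rest of the proof is unchanged. □

The last sentence of the theorem identifies the only way in which the unperturbed method can lose the one-step rate on such runs: infinitely many of its steps must be exact line searches to nearly second order.

If $x_k$ converges to a regular solution with $\mu>\|\lambda^*\|_\infty$, then all late iterations are admissible, so the theorem applies. The next two results give conditions under which convergence need not be assumed.

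**Corollary 1.** Let $\chi$ be finite and let the reduced gradient basis be used. Suppose that the set $\mathcal L=\{x:W(x)\le W(x_1)+2\chi\}$ is compact, and that on this set the basis is defined and $\mu>\|Y^T\nabla F\|_\infty$. Suppose also that the feasible set is a graph $\{(t,\varphi(t)):t\in\mathbb R^{n-m}\}$, where $\varphi$ is twice continuously differentiable and $f(t)=F(t,\varphi(t))$ is strongly convex. Then, for any positive definite $B_1$, conclusions (a)–(d) hold with probability one.

*Proof.* By (1.6), the iterates remain in $\mathcal L$, the sequence $W(x_k)$ converges, and $\sum\alpha_kr_k$ is finite. The search directions are bounded, so Taylor expansion gives $\alpha_k\ge\min[1,r_k/M]$. Hence $r_k\to0$, which implies $c_k\to0$ and $s_k^Tg_k\to0$.

Let $t_k$ contain the first $(n-m)$ components of $x_k$. Then $t_{k+1}=t_k+s_k$. Because all limit points are feasible, $f(t_k)$ converges and $g_k-\nabla f(t_k)\to0$. Strong convexity gives

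$$f(t_{k+1})\ge f(t_k)+s_k^T\nabla f(t_k)+\|s_k\|^2/M,$$

so $s_k\to0$, and therefore $\eta_k\to0$. At feasible points of $\mathcal L$ we have $R=\nabla^2f$. Thus Theorem 1 applies with $\Omega=\{x\in\mathcal L:\|c(x)\|\le\varepsilon\}$ for some small $\varepsilon>0$. □

**Corollary 2.** Let $x^*$ be a regular solution, let $\mu>\|\lambda^*\|_\infty$, let $\chi$ be finite, and let $\Delta$ be sufficiently small. With probability one, conclusions (a)–(d) hold whenever $x^*$ is a limit point of the iterates. If $\chi$ is sufficiently small too, then they hold with probability one for every $x_1$ in a neighbourhood of $x^*$ that is independent of $B_1$.

*Proof.* For large $\tau$ the function $L(x,\lambda^*)+\tau\|c(x)\|^2$ has a positive definite Hessian at $x^*$, and near $x^*$ it does not exceed $W(x)$. Hence $W(x)\ge W(x^*)+\|x-x^*\|^2/M$ on a ball $\mathcal V$ with centre $x^*$.

If $\Delta$ is small, then a step from a point near $x^*$ cannot leave $\mathcal V$. Further, $W$ can increase after iteration $j$ by at most $\chi\sum_{k\ge j}k^{-2}$ in total. Therefore all later iterates remain in any prescribed neighbourhood of $x^*$ if this sum and $\|x_j-x^*\|$ are small enough. Theorem 1 now gives both statements. □

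## 4. Full Matrices

We turn to Powell's method [13], where $B_k$ is an $n\times n$ positive definite matrix. Let $\bar d_k$ and $\lambda^{(k)}$ be the solution and the multipliers of the quadratic programming problem, so that

$$B_k\bar d_k=-\nabla_xL(x_k,\lambda^{(k)}),\qquad c_k+N_k^T\bar d_k=0. \tag{4.1}$$

Now let $\ell_k=\|\bar d_k\|$, and let $z_k\in\mathbb R^n$ be any unit vector, chosen before $\xi_k$, that satisfies $N_k^Tz_k=0$. We take the step

$$x_{k+1}=x_k+s_k,\qquad s_k=\bar d_k+\omega\xi_k\ell_k^{1+a}z_k, \tag{4.2}$$

and we apply the formula (1.3) with $y_k=\nabla_xL(x_{k+1},\lambda^{(k)})-\nabla_xL(x_k,\lambda^{(k)})$. We write $e_k=\|x_k-x^*\|$.

**Theorem 2.** Let $x^*$ be a regular solution, and let $\mathcal B_1$ be a compact set of positive definite matrices. If $B_1\in\mathcal B_1$ and $e_1$ is sufficiently small, then the following holds with probability at least $1-Me_1^{(1-a)/2}$, where $M$ is independent of $x_1$ and $B_1$. The points $x_k$ converge Q-superlinearly to $x^*$, the matrices $B_k$ and $B_k^{-1}$ are bounded, and only finitely many updates are damped.

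*Proof.* Choose $\tau$ so that $G^*+\tau N(x^*)N(x^*)^T$ is positive definite. After a linear change of variables, which alters $\omega$ only by bounded factors, we may assume that this matrix is $I$.

Suppose that $B_k$ is in a fixed compact set of positive definite matrices and that $e_k$ is small. Then (4.1) shows that $\ell_k$ and $\|s_k\|$ lie between constant multiples of $e_k$, and that $\|\lambda^{(k)}-\lambda^*\|\le Me_k$. Hence $y_k=G^*s_k+O(e_k\|s_k\|)$. Since $N_k^Ts_k=-c_k$, we obtain

$$\|y_k-s_k\|\le M(e_k+\|c_k\|/e_k)\|s_k\|,\qquad e_{k+1}\le Me_k,\qquad\|c_{k+1}\|\le M\ell_k^2. \tag{4.3}$$

In particular, Lemma 1 with $\eta=0$ bounds $\Psi(B_1)$ and $\Psi(B_2)$ by a number $\Psi_0$ that does not depend on $x_1$ or on the choice of $B_1$. From now on the constants refer to the compact set $\mathcal B=\{B:\Psi(B)\le\Psi_0+1\}$.

Let $b=(1-a)/2$, and call the $k$-th iteration *exceptional* if $e_{k+1}<\ell_k^{2-b}$. Because $x_{k+1}$ is uniformly distributed on a segment whose length is at least $\ell_k^{1+a}/M$, the conditional probability of this event is at most $M\ell_k^b$.

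We prove by induction that, if there are no exceptional iterations before the $k$-th one, then

$$B_j\in\mathcal B,\qquad e_j\le M_22^{-j}e_1,\qquad j\le k+1, \tag{4.4}$$

where $M_2$ is a constant that is specified below. The case $k=1$ has been established, so we assume (4.4) for $j\le k$.

For $2\le j\le k$, expression (4.3) allows Lemma 1 to be applied with $\epsilon=0$ and $\eta=M\ell_{j-1}^b$. When $e_1$ is small, the sum of these values of $\eta$ is at most $\min[\frac14,1/K]$. Therefore

$$\Psi(B_{k+1})+\sum_{j=2}^k\Lambda_j\le\Psi_0+1, \tag{4.5}$$

which gives $B_{k+1}\in\mathcal B$.

Now $\nabla_xL(x_{j+1},\lambda^{(j)})=y_j-B_j\bar d_j$, and $e_{j+1}$ is at most a constant multiple of the norm of this vector plus $\|c_{j+1}\|$. Thus Lemma 1(iii) implies

$$e_{j+1}\le M(\Lambda_j^{1/2}+e_j^a)\,e_j\qquad\text{if }\Lambda_j\le\Lambda_0. \tag{4.6}$$

By (4.5) and (4.6), at most $J$ iterations fail to halve the error, where $J$ is independent of $k$ and $M_2$. Each of them multiplies the error by at most the constant $M\geq1$ of (4.3). The choice $M_2=2(2M)^J$ completes the induction.

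It follows that the probability of any exceptional iteration is at most $\sum_kM(M_22^{-k}e_1)^b=O(e_1^b)$. If there is none, then (4.5) gives $\Lambda_j\to0$, and the required conclusions follow from (4.4), (4.6) and Lemma 1(iii). □

The estimate is uniform on $\mathcal B_1$, so it may be applied from any iteration onwards. Hence Lévy's zero-one law gives a further result. With probability one, the conclusions of Theorem 2 hold for every run that has a subsequence along which $x_k\to x^*$ while $B_k$ and $B_k^{-1}$ stay bounded.

## 5. An Example of Slow Convergence

We now apply the reduced method, with every $\xi_k$ equal to zero, to the following problem in the variables $x=(t,w)$:

$$\text{minimize}\quad F=\tfrac12t^2+tc+c^2\qquad\text{subject to}\quad c\equiv w-t^2=0. \tag{5.1}$$

The origin is a regular solution, where $\lambda^*=0$, $R=1$, and $G^*$ is positive definite. The reduced gradient basis is $Z=(1,2t)^T$ and $Y=(0,1)^T$, and it gives $g=t+c$. An iteration with a unit step satisfies

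$$\left.\begin{array}{lll}s_k=-g_k/B_k,&t_{k+1}=t_k+s_k,\quad&c_{k+1}=-s_k^2,\\ y_k/s_k=1-s_k-c_k/s_k,\quad&B_{k+1}=\max[y_k/s_k,\ B_k/5]&\end{array}\right\}. \tag{5.2}$$

Thus a very short tangential step makes $B_{k+1}$ very large, and damping allows it to decrease by only a factor of five per iteration. We show that this can happen infinitely often.

**Theorem 3.** Let $\mu=0.1$ and $\sigma\le\frac14$, and let $\{\varepsilon_k\}$ be any positive sequence that tends to zero. Every neighbourhood of $x^*=0$ contains a starting point such that the unperturbed method with $B_1=1$ has the following properties. Every unit step passes the test (1.6), even when $\chi=0$, and every $s_ky_k$ is positive. The iterates converge to $x^*$, but $\{B_k\}$ is unbounded, and $\|x_k-x^*\|\ge\varepsilon_k$ for infinitely many $k$.

*Proof.* We fix a small $t_1>0$, and we regard the recurrence (5.2) as a function of $w_1$. An index $k$ and a closed interval $I$ of positive length are called a *critical pair* if:

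- the first $k$ points and matrices are defined and continuous for $w_1\in I$;
- $g_k$ is zero at one end $w^*$ of $I$, and is negative elsewhere on $I$;
- at $w^*$ we have $|B_k-1|\le0.05$, and $\tau=t_k$ is in $(0,t_1]$.

There is such a pair with $k=1$ and $w^*=t_1^2-t_1$. We construct a new pair from a given one. The $O$-terms below are uniform in the integer $\nu$ that is about to be introduced.

As $w_1\to w^*$, we have $s_k\downarrow0$, $y_k\to\tau$ and $g_{k+1}\to\tau$. Hence $B_{k+1}\to\infty$ and $s_{k+1}/s_k\to-1$. Therefore, for every large integer $\nu$, there is a closed interval $J\subset I$, close to $w^*$ but not containing it, on which $b=5^{-\nu}B_{k+1}$ stays in $[2,4]$ and takes the values 2 and 4 at the ends. We let $l=k+1+\nu$.

On $J$ we have the relations

$$B_j=5^{l-j}b,\qquad\tfrac12\tau\le g_j\le2\tau,\qquad|s_{j-1}|\le2|s_j|,\qquad k+1\le j\le l. \tag{5.3}$$

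Indeed they hold for $j=k+1$, and when they hold for some $j$ they give $y_j/s_j=1-s_j+s_{j-1}^2/s_j=1+O(\tau)$. If $j<l$, then $B_j\ge10$, so

$$B_{j+1}=B_j/5,\qquad g_{j+1}=g_j\{1-(1+O(\tau))/B_j\}.$$

Since the sum of these values of $1/B_j$ is at most $\frac18$, the relations (5.3) follow by induction.

Let $\zeta=-s_l=g_l/b$, which is in $[\tau/8,\tau]$. Because $b/5\le0.8$, the $l$-th update is not damped, so $B_{l+1}=y_l/s_l=1+O(\tau)$. We find

$$s_{l-1}=-\zeta\Big\{\frac{b}{5b-1}+O(\tau)\Big\},\qquad s_{l+1}=-\zeta\{b-1+O(\tau)\}.$$

Hence

$$g_{l+2}=s_{l+1}\Big(\frac{y_{l+1}}{s_{l+1}}-\frac{y_l}{s_l}\Big)=-\zeta^2(b-1)\Big\{b-2-\frac1{b-1}+\frac{b^2}{(5b-1)^2}+O(\tau)\Big\}. \tag{5.4}$$

This expression is positive when $b=2$ and negative when $b=4$. Let $I'$ be the part of $J$ between the end where $b=4$ and the nearest zero of $g_{l+2}$. At that zero we have $B_{l+2}=1+O(\tau)$ and $t_{l+2}=s_{l+1}^2$, which is positive and $O(\tau^2)$. Therefore $l+2$ and $I'$ are a critical pair whose value of $\tau$ is at most half the previous one.

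Throughout $J$ the points $x_k,\dots,x_{l+2}$ are $O(\tau)$, the matrices $B_k,\dots,B_{l+2}$ are at least $0.9$, and the ratios $y_j/s_j$ are positive for $k\le j\le l+1$. Moreover $t_l\ge g_l\ge\frac12\tau$. At each stage we choose $\nu$ larger than before, and so large that $\varepsilon_l\le\frac12\tau$. The nested intervals have a common point, and we take it as $w_1$.

It remains to check the line search. For every iteration of this run, (5.2) gives

$$W(x_j)-W(x_{j+1})=\{B_j-\tfrac12-\mu+O(t_1)\}s_j^2+\{\mu+O(t_1)\}|c_j|,$$

while $r_j=B_js_j^2+\{\mu+O(t_1)\}|c_j|$. Since $B_j\ge0.9$ and $\mu=0.1$, the reduction in $W$ is at least $\frac14r_j$ when $t_1$ is small. □

For example, the choice $\varepsilon_k=1/k$ shows that the unperturbed method need not converge R-linearly. Theorem 1 shows that, on the same problem and from the same starting point, the perturbed method with $\chi>0$ has probability zero of converging to $x^*$ at anything less than a one-step Q-superlinear rate.

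## 6. Further Considerations

Theorem 1 does not conflict with Powell's counts [15], or with the examples of Byrd [4] and Yuan [23]. The cross derivatives in the larger count are needed only when the normal part of the error is not small compared with the tangential part. After a unit step the normal part is of order $\ell_k^2$, and the perturbation makes it improbable that the tangential part is much smaller than $\ell_k^{1+a}$. This is also the reason for the restriction $a<1$ in our proofs.

Several questions are not answered by our analysis. We have not proved that the unperturbed methods converge Q-superlinearly from almost every starting point. By the last sentence of Theorem 1, it would be sufficient in the reduced case, for runs that converge to a regular solution, to exclude infinitely many nearly exact line searches. When $\chi=0$, conclusions (a)–(c) still hold, but we have not shown that the Maratos effect ceases.

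Theorem 2 is weaker than Theorem 1, because its neighbourhood depends on the initial matrix, it assumes unit steps, and its probability is only close to one. The example of Section 5 depends on damping, so it does not decide how slowly the undamped formula can converge. Finally, we have not considered inequality constraints, the automatic choice of $\mu$, or the numerical performance of the perturbed methods.
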